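# A Short Proof of Lexicographic Max-Min Fairness for Bottleneck Algorithms in Slotted Aloha Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-hop link rates in a finite slotted Aloha network of arbitrary topology, with backlogged links and no capture. Wang, Kar, and Pang showed that repeatedly maximizing the minimum rate, and fixing the attempt probabilities of bottleneck links and their predecessors, yields the lexicographic max-min fair allocation. They also showed that the fair rates and the attempt probabilities are unique. We give a short proof of this theorem, assuming, as they do, that each maximization is solved exactly. The proof rests on one identity between attempt probabilities and Lagrange multipliers, familiar from proportional fairness. The identity shows at once that the fixed links are bottlenecks and that their attempt probabilities are forced.

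## 1 Introduction

In a random access network, a link gains throughput by transmitting more often, at the expense of the links it interferes with. Lexicographic max-min fairness [1] settles this conflict by giving priority to the smallest rate, then to the next smallest, and so on.

Wang and Kar [2] gave algorithms that maximize the smallest rate in an Aloha network. Wang, Kar, and Pang [3] turned this into a multi-round procedure. Each round solves a max-min problem, selects a link with a positive Lagrange multiplier, and permanently fixes the attempt probabilities of that link and its predecessors in an interference graph. Their main result [3, Theorem 1] is that the outcome is lexicographic max-min fair, and that the fair rates and attempt probabilities are unique.

Their argument has four stages. A two-case perturbation orders the fair rates along paths. This order is used to propagate the bottleneck property among strongly connected components. Complementarity relates bottlenecks to multipliers. Finally, a strict concavity argument on a reduced problem gives uniqueness. The last stage needs some repair, since the logarithm of a link's rate is constant in the probabilities of other links that do not interfere with it.

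Another route is to apply the general theory of Radunović and Le Boudec [4] to a log-convex rate region, as Leith, Cao, and Subramanian [5] do for 802.11 networks. This gives a unique fair rate vector through a procedure that fixes *rates*. To obtain the theorem of [3], one must still show that predecessors of bottlenecks are bottlenecks, and that nothing is lost by fixing *probabilities*.

In this paper we obtain both facts from the identity

$$\lambda_a=q_a\sum_{b:\,a\to b}\lambda_b .$$

Here $\mathbf q$ is any optimal vector of attempt probabilities in a round, $\boldsymbol\lambda$ is a multiplier vector, and $a\to b$ means that link $a$ equals or interferes with link $b$. Since $q_a>0$, positivity of the multipliers spreads to all predecessors. Wherever $\lambda_a>0$, the identity determines $q_a$. These two observations replace all four stages above. The theorem follows by looking at the first round in which a competing vector differs from the output.

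The formula itself is known. It describes the proportionally fair attempt probabilities, studied by Kar, Sarkar, and Tassiulas [6] and, with general weights, by Gupta and Stolyar [7]. Formulas of this kind also serve as update rules in dual algorithms for the max-min problem; see [2] and [8, Section III-C]. Detecting bottlenecks through positive multipliers is standard as well [9]. Our contribution is the use of the formula to prove the whole theorem. We derive it directly. The only result we quote is the existence of Lagrange multipliers, which the procedure needs in order to run.

Section 2 gives the model, and Section 3 the definitions. Section 4 states the identity, the procedure, and the theorem. Section 5 covers the variant of [3] that fixes all bottleneck links in each round. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [3]. The network is a finite undirected graph $G=(N,E)$, and $K_j$ is the set of neighbors of node $j$. The *links* form a nonempty set $L$ of ordered pairs (transmitter, receiver) of neighboring nodes. All links are backlogged, and there is no capture.

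In each slot, node $i$ transmits on its outgoing link $a$ with probability $p_a$. It is silent with probability $1-P_i$, where $P_i$ is the sum of $p_a$ over its outgoing links. Thus $\mathbf p$ ranges over

$$\mathbf P_f=\{\mathbf p\ge \mathbf 0:\ P_i\le 1\text{ for all } i\in N\}.$$

For a link $b=(s,r)$, let $N_b=K_r\cup\{r\}$, and note that $s\in N_b$. The rate of $b$ is

$$x_b(\mathbf p)=p_b\prod_{i\in N_b\setminus\{s\}}(1-P_i). \tag{1}$$

This product has exactly one factor for each node of $N_b$, namely the probability that the node does what $b$ requires of it.

### 2.2 Lexicographic Max-Min Fair Rate

An allocation $\mathbf x\ge\mathbf 0$ is *feasible* if $\mathbf x\le\mathbf x(\mathbf p)$ for some $\mathbf p\in\mathbf P_f$. To compare two allocations, sort each in nondecreasing order. We write $\mathbf x\succ\mathbf x'$ if the sorted vectors differ and that of $\mathbf x$ is larger at the first difference. A feasible $\mathbf x$ is *lexicographic max-min fair* if no feasible $\mathbf x'$ satisfies $\mathbf x'\succ\mathbf x$.

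Note that $\mathbf x\ge\mathbf x'$ and $\mathbf x\ne\mathbf x'$ imply $\mathbf x\succ\mathbf x'$, because sorting preserves componentwise inequalities and sums.

## 3 Preliminaries

### 3.1 Directed Link Graph

Write $a\to b$ if the transmitter of link $a$ lies in $N_b$. This defines the directed link graph of [3], with a loop added at each link. Links with a common transmitter are joined in both directions.

A set $F\subseteq L$ is *closed* if $a\to b$ and $b\in F$ imply $a\in F$. A closed set contains all or none of a node's outgoing links, and a path that starts outside it never enters it. By (1), the rates on a closed set depend only on the attempt probabilities on that set.

### 3.2 Max-Min Fair Rate Allocation Problem

Suppose that the attempt probabilities on a closed set $F\ne L$ have been fixed, and let $R=L\setminus F$. A vector $\mathbf q\in\mathbf P_f$ is *admissible* if it takes the fixed values on $F$. Provided such vectors exist, the *residual problem* is

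$$t=\max_{\mathbf q\text{ admissible}}\ \min_{b\in R}x_b(\mathbf q). \tag{2}$$

The maximum is attained by compactness, and we call the maximizers *optimal*.

Assume $t>0$, and let $A$ be the convex set of admissible vectors whose rates on $R$ are all positive. As in [3], problem (2) can be written as

$$\max\ y\qquad\text{s.t.}\quad \log x_b(\mathbf q)-y\ge0\quad(b\in R),\qquad (y,\mathbf q)\in\mathbb R\times A. \tag{3}$$

Each $\log x_b$ is concave on $A$, being a sum of logarithms of affine functions. The constraints hold strictly when $y$ is sufficiently negative.

We recall the Lagrange multiplier theorem [10, Section 8.3, Theorem 1]. Let $f$ and finitely many $g_b$ be real concave functions on a convex set $C$, with all $g_b$ positive at some common point. If $v=\sup\{f(z):z\in C,\ g_b(z)\ge0\text{ for all }b\}$ is finite, then there is $\boldsymbol\lambda\ge\mathbf 0$ with $f+\sum_b\lambda_bg_b\le v$ on $C$.

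Such a $\boldsymbol\lambda$ is a *multiplier vector*. Every vector of Karush–Kuhn–Tucker multipliers is one, by concavity of the Lagrangian. Since $y$ is unrestricted in (3), the defining condition becomes

$$\boldsymbol\lambda\ge\mathbf 0,\qquad \sum_{b\in R}\lambda_b=1,\qquad W(\mathbf q):=\sum_{b\in R}\lambda_b\log x_b(\mathbf q)\le\log t\quad\text{for all }\mathbf q\in A. \tag{4}$$

### 3.3 Bottleneck Links and Pinned Links

A link $a\in R$ is a *bottleneck* if $x_a(\mathbf q)=t$ for every optimal $\mathbf q$. We call it *pinned* if, in addition, $q_a$ has the same value for every optimal $\mathbf q$.

## 4 Algorithm Based on Lagrange Multipliers

### 4.1 Identifying Pinned Links

**Lemma 1** (Proof in the appendix) *Consider a residual problem with $t>0$, and let $\boldsymbol\lambda$ be a multiplier vector. For every optimal $\mathbf q$ and every $a\in R$,*

$$\lambda_a=q_aw_a,\qquad\text{where}\quad w_a=\sum_{b\in R:\ a\to b}\lambda_b. \tag{5}$$

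*Consequently, every link of $R$ that has a path to a link with a positive multiplier is pinned.*

### 4.2 Solution Approach

The procedure of [3, Section 4.2] is as follows.

1. Set $k=0$ and $F_0=\emptyset$.
2. Solve the residual problem on $R_k=L\setminus F_k$, with the probabilities on $F_k$ fixed at the values $p_a^*$ already assigned. Let $t_k$ be its value and $\mathbf q^k$ any optimal vector.
3. Take any multiplier vector, and choose a nonempty set $S_k\subseteq R_k$ of links with positive multipliers.
4. Let $U_k$ be the set of links in $R_k$ that have a path to $S_k$. For $a\in U_k$, assign $p^*_a=q^k_a$ and $x^*_a=t_k$.
5. Set $F_{k+1}=F_k\cup U_k$. Stop if $F_{k+1}=L$. Otherwise increase $k$ by one and return to step 2.

In [3], step 4 is expressed through predecessors in the graph of the remaining strongly connected components. This selects the same links.

**Theorem 1** (Wang, Kar, and Pang [3]; proof in the appendix) *For every network of Section 2.1 and all choices in steps 2 and 3, the procedure is well defined and stops within $|L|$ rounds. Its output satisfies $\mathbf p^*\in\mathbf P_f$, $\mathbf x^*=\mathbf x(\mathbf p^*)$, and*

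$$\mathbf x^*\succ\mathbf x(\mathbf q)\qquad\text{for every }\mathbf q\in\mathbf P_f\setminus\{\mathbf p^*\}. \tag{6}$$

*Thus $\mathbf x^*$ is the unique lexicographic max-min fair allocation, and $\mathbf p^*$ is the unique $\mathbf p\in\mathbf P_f$ with $\mathbf x(\mathbf p)\ge\mathbf x^*$.*

## 5 Algorithm Based on All Bottleneck Links

### 5.1 Bottleneck Links with Zero Multipliers

The second algorithm of [3] fixes every bottleneck link in each round. Some of these links may be missed by all multiplier vectors. For example, take three links with

$$x_1=p_1(1-p_2),\qquad x_2=p_2(1-p_1),\qquad x_3=p_3(1-p_1)(1-p_2).$$

Here $x_1x_2\le1/16$, with equality only at $p_1=p_2=1/2$. So $t=1/4$, the only optimal vector is $(1/2,1/2,1)$, and all three links are bottlenecks. Yet $w_1=w_2=1$, so (5) forces $\boldsymbol\lambda=(1/2,1/2,0)$.

The procedure of Section 4.2 reaches such links in later rounds that have the same value $t$. This gives the following lemma.

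**Lemma 2** (Proof in the appendix) *In a residual problem with $t>0$, the set $B$ of bottleneck links is nonempty, $F\cup B$ is closed, and every link of $B$ is pinned.*

### 5.2 Solution Approach

The proof of Theorem 1 uses step 3 only to know that $U_k$ is nonempty and consists of pinned links. Lemma 2 therefore yields the extension stated in [3, Section 5.3].

**Corollary 1** *Theorem 1 remains true if step 3 chooses any nonempty set $S_k$ of bottleneck links of the current residual problem. If it chooses all of them, then $U_k=S_k$.*

The corollary holds however the bottleneck links are found. The barrier method for finding them [3, Theorem 2] is a separate result, which we neither use nor reprove.

## 6 Conclusion

For finite slotted Aloha networks without capture, the correctness of both bottleneck procedures of [3], with exact solutions in each round, follows from identity (5). So does the uniqueness of the fair rates and attempt probabilities. The argument needs no component decomposition, no prior ordering of the fair rates, and no strict concavity. It also gives each fair attempt probability explicitly: $p_a^*=\lambda_a/w_a$, with the multipliers of the round in which the procedure of Section 4.2 fixes $a$.

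## Appendix

### A Proof of Lemma 1

*Proof:* Let $\mathbf q$ be optimal, so that $x_b(\mathbf q)\ge t$ on $R$. By (4), $\mathbf q$ maximizes $W$ on $A$, and $x_b(\mathbf q)=t$ whenever $\lambda_b>0$.

Fix $a\in R$, with transmitter $i$, and let $\epsilon>-1$. Multiply $q_a$ by $1+\epsilon$. Then renormalize by dividing all of node $i$'s probabilities, including that of silence, by $1+\epsilon q_a$. All links leaving $i$ lie in $R$, and positive probabilities stay positive, so the resulting vector $\mathbf q^\epsilon$ lies in $A$.

In (1), the multiplication affects only $x_a$, and the division affects exactly the rates $x_b$ with $a\to b$, once each. Hence

$$W(\mathbf q^\epsilon)-W(\mathbf q)=\lambda_a\log(1+\epsilon)-w_a\log(1+\epsilon q_a).$$

This has a maximum at $\epsilon=0$, so its derivative there, $\lambda_a-w_aq_a$, is zero. This is (5).

For $a,b\in R$ with $a\to b$, identity (5) gives $\lambda_a\ge q_a\lambda_b$, and $q_a\ge x_a(\mathbf q)>0$. Going backward along a path, we find that $\lambda_a>0$ for every $a\in R$ that has a path to a link with a positive multiplier. For such a link, $x_a(\mathbf q)=t$ and $q_a=\lambda_a/w_a$, whichever optimal $\mathbf q$ was taken. ■

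### B Proof of Theorem 1

*Proof:* Giving every link probability $1/(|L|+1)$ shows that $t_0>0$. Each $F_k$ is closed by construction. The vector $\mathbf q^k$ is admissible in round $k+1$, and $R_{k+1}\subseteq R_k$, so $0<t_0\le t_1\le\cdots$. Thus every round has a multiplier vector, which has a positive entry by (4). Each round fixes at least one link, so the procedure stops within $|L|$ rounds.

The output $\mathbf p^*$ is the optimal vector of the last round, so it lies in $\mathbf P_f$. By Lemma 1, the links of $U_k$ are pinned in round $k$. Since $\mathbf p^*$ and $\mathbf q^k$ agree on the closed set $F_{k+1}$, we have $x_a(\mathbf p^*)=x_a(\mathbf q^k)=t_k$ for $a\in U_k$. Hence $\mathbf x(\mathbf p^*)=\mathbf x^*$.

Now let $\mathbf q\in\mathbf P_f\setminus\{\mathbf p^*\}$, and take the first $k$ for which $\mathbf q$ and $\mathbf p^*$ differ on $U_k$. They agree on $F_k$, so $\mathbf q$ is admissible in round $k$, and $\mathbf x(\mathbf q)=\mathbf x^*$ on $F_k$. But $\mathbf q$ is not optimal in that round, because it differs from $\mathbf q^k$ on a pinned link. Therefore some $b\in R_k$ has rate $c:=x_b(\mathbf q)<t_k$.

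Let $m$ be the number of entries of $\mathbf x^*$ that are at most $c$. They all belong to links of $F_k$, since $\mathbf x^*\ge t_k$ on $R_k$. So $\mathbf x(\mathbf q)$ has these same $m$ entries and the further entry $c$. After sorting, the first $m$ entries of $\mathbf x(\mathbf q)$ are therefore no larger than those of $\mathbf x^*$, and its $(m+1)$st entry is strictly smaller. This proves (6).

Finally, let $\mathbf x\le\mathbf x(\mathbf q)$ with $\mathbf q\in\mathbf P_f$. By (6) and Section 2.2, $\mathbf x^*\succ\mathbf x$ unless $\mathbf q=\mathbf p^*$ and $\mathbf x=\mathbf x^*$. This gives fairness and both uniqueness claims. ■

### C Proof of Lemma 2

*Proof:* Start the procedure of Section 4.2 from the given residual problem. As in Appendix B, its values do not decrease. Let $D$ be the nonempty set of links fixed in the rounds of value $t$. Then $F\cup D$ is closed.

Let $\mathbf q$ be any optimal vector of the given problem. If $\mathbf q$ is optimal in a round of value $t$, Lemma 1 shows that it has rate $t$ and the assigned probability on each link fixed in that round. It is then admissible in the next round, and optimal there if the value is still $t$. By induction, every link of $D$ is pinned in the given problem.

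If $D\ne R$, the next round has value greater than $t$. An optimal vector of that round has rates greater than $t$ on $R\setminus D$. It has rate $t$ on $D$, because it agrees with $\mathbf q$ on the closed set $F\cup D$. It is therefore optimal in the given problem, and so no link of $R\setminus D$ is a bottleneck. Hence $B=D$. ■
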